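# A direct proof of the stable Farkas lemma for cone-convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar and Lee characterized the stable Farkas lemma by the weak\* closedness of a set built from epigraphs of conjugates. Their theorem concerns a proper lower semicontinuous convex function and a continuous cone-convex constraint in normed spaces, with the function finite at some feasible point. We prove it in full from the Hahn–Banach separation theorem alone, applied twice. One application is the classical proof of the sum rule. The other separates a closed convex set from a polytope, and replaces all the remaining conjugate calculus. The characterization of stable Lagrangian duality follows under the same assumptions.

**Keywords** Stable Farkas lemma · Separation theorem · Closedness condition · Stable duality

**Mathematics Subject Classification (2020)** 90C25 · 90C46 · 46A22

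## 1 Introduction

A Farkas lemma asserts that an inequality which holds on the solution set of a system can be certified by a multiplier. For a convex function $f$ and a system $-g(x)\in S$, where $S$ is a closed convex cone and $g$ is $S$-convex, the lemma is called *stable* if it applies to every continuous affine lower bound. That is, for all $x^*\in X^*$ and $\alpha\in\mathbb R$,

$$[-g(x)\in S\Rightarrow f(x)\ge x^*(x)+\alpha]\iff(\exists\lambda\in S^+)(\forall x\in X)\ f(x)+(\lambda\circ g)(x)\ge x^*(x)+\alpha. \tag{1}$$

Suppose that $f$ is proper and lower semicontinuous, that $g$ is continuous, and that $f$ is finite at some solution of the system. Jeyakumar and Lee [8, Theorem 3.1] proved that the stable lemma holds exactly when

$$\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^* \tag{2}$$

is weak\* closed. Their proof passes through the biconjugates of a perturbation function and of a marginal function, a closedness criterion for projections of epigraphs, and the Moreau–Rockafellar sum rule. For versions in locally convex spaces, for composite functions and for infinite systems, see [2,3,7] and the survey [6].

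The shortest earlier argument known to us computes the closure of (2) from the closure formulas for the conjugate of a sum and of a supremum. Dinh, Goberna and Volle present it for infinite systems in [4, Lemmas 4.1–4.3], and give a variant for linear constraint maps in [5, Lemmas 5–8]. It takes a few lines once the formulas are granted, but the formulas carry the difficulty. They rest on the biconjugation theorem, both in $X$ and in $X^*$ with its weak\* topology (see [12]).

The aim of this note is to remove that machinery. We separate a closed convex set in the primal space from a large polytope centred above a feasible point. Three substitutions into the resulting inequality give a multiplier for an affine function as close to the prescribed one as we please. Together with the sum rule, whose classical proof we include, this proves the theorem.

Only the argument is offered as new, and its ingredients have antecedents. The closed convex set is the epigraph of the usual perturbation function [8,10]. A separation in the same kind of product space appears in [5, Theorem 1], where a point is separated from a cone to obtain a different, primal, closedness criterion. Treating a weak\* neighbourhood by means of a finite-dimensional set is a familiar device, for instance in weak approximate sum rules [1].

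Section 2 fixes the notation and proves the sum rule. Section 3 contains the polytope argument and the theorem. Section 4 deduces the characterization of stable duality.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real normed spaces with duals $X^*$ and $Y^*$. The space $X^*\times\mathbb R$ carries the product of the weak\* topology and the usual topology, and $\operatorname{cl}$ denotes closure in it. The convex hull of a set $F$ is written $\operatorname{co}F$.

For $h:X\to\mathbb R\cup\{+\infty\}$, put $\operatorname{dom}h=\{x\mid h(x)<+\infty\}$ and $\operatorname{epi}h=\{(x,p)\in X\times\mathbb R\mid h(x)\le p\}$. The function $h$ is proper if $\operatorname{dom}h\ne\emptyset$. Its conjugate is $h^*(x^*)=\sup_x\{x^*(x)-h(x)\}$, so that

$$(x^*,r)\in\operatorname{epi}h^*\iff x^*-r\le h\ \text{ on }X. \tag{3}$$

Let $S\subset Y$ be a nonempty closed convex cone, and let $S^+=\{\lambda\in Y^*\mid\lambda\ge0\text{ on }S\}$. A map $g:X\to Y$ is $S$-convex if

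$$\theta g(x_1)+(1-\theta)g(x_2)-g(\theta x_1+(1-\theta)x_2)\in S\qquad(x_1,x_2\in X,\ 0\le\theta\le1).$$

In that case the set $\{(x,y)\mid y-g(x)\in S\}$ is convex, and $\lambda\circ g$ is a convex function for each $\lambda\in S^+$.

The only result we quote is the Hahn–Banach separation theorem.

**Lemma 2.1** ([11, Theorem 3.4]) *Let $D$ and $E$ be disjoint nonempty convex subsets of a real normed space. Suppose that $D$ is open, or that $D$ is compact and $E$ is closed. Then there is a continuous linear functional $\varphi$ with $\varphi(e)>\varphi(d)$ for all $e\in E$ and $d\in D$.*

The next lemma is the Moreau–Rockafellar sum rule (see [9,12]), with its standard proof.

**Lemma 2.2** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and convex, and let $k:X\to\mathbb R$ be continuous and convex. Then $\operatorname{epi}(f+k)^*=\operatorname{epi}f^*+\operatorname{epi}k^*$.*

*Proof* The inclusion $\supset$ follows from (3) by adding inequalities. Conversely, let $x^*-r\le f+k$. Then $\operatorname{epi}f$ is disjoint from the open convex set $D=\{(z,q)\mid q<x^*(z)-r-k(z)\}$. Lemma 2.1 gives $(v,t)\in X^*\times\mathbb R$ with

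$$t(p-q)>v(x-z)\qquad\text{for all }(x,p)\in\operatorname{epi}f,\ (z,q)\in D.$$

If $x=z\in\operatorname{dom}f$, then $p>q$. Hence $t>0$, and we rescale so that $t=1$. Taking $p=f(x)$ and letting $q$ increase to $x^*(z)-r-k(z)$, we get

$$[v(x)-f(x)]+[(x^*-v)(z)-k(z)]\le r\qquad(x\in\operatorname{dom}f,\ z\in X).$$

So $f^*(v)+k^*(x^*-v)\le r$, with both terms finite. Thus $(x^*,r)$ is the sum of $(v,f^*(v))\in\operatorname{epi}f^*$ and $(x^*-v,\,r-f^*(v))\in\operatorname{epi}k^*$. □

## 3 Characterization of the stable Farkas lemma

In this section $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $g:X\to Y$ is continuous and $S$-convex, and $x_0$ is a fixed point of the set $\operatorname{dom}f\cap g^{-1}(-S)$, which is assumed nonempty. Define

$$\begin{aligned}
P&:=\{(x^*,r)\in X^*\times\mathbb R\mid x^*-r\le f\ \text{ on }g^{-1}(-S)\},\\
Q&:=\{(x^*,r)\in X^*\times\mathbb R\mid x^*-r\le f+\lambda\circ g\ \text{ on }X\text{ for some }\lambda\in S^+\}.
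\end{aligned}$$

So $P$ consists of the lower bounds valid on the feasible set, and $Q$ of those certified by a multiplier.

**Lemma 3.1** *Under these assumptions, $\operatorname{cl}Q=P$.*

*Proof* For $\lambda\in S^+$ we have $\lambda\circ g\le0$ on $g^{-1}(-S)$, so $Q\subset P$. The set $P$ is an intersection of weak\* closed half-spaces, so $\operatorname{cl}Q\subset P$.

Conversely, let $(x^*,r)\in P$. Then $h:=f-x^*+r$ is nonnegative on $g^{-1}(-S)$. Take a finite set $F\subset X$ containing $x_0$ and a number $\varepsilon>0$. Put $B:=\varepsilon^{-1}\operatorname{co}(F\cup-F)$, and consider the following subsets of $X\times Y\times\mathbb R$:

$$E:=\{(x,y,p)\mid y-g(x)\in S,\ h(x)\le p\},\qquad D:=(x_0+B)\times\{0\}\times\{-\varepsilon\}.$$

The set $E$ is nonempty, closed and convex, and $D$ is compact and convex. They are disjoint, because $(x,0,p)\in E$ forces $p\ge h(x)\ge0$. By Lemma 2.1 there is $(u,\lambda,t)\in X^*\times Y^*\times\mathbb R$ such that

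$$\lambda(y)+t(p+\varepsilon)>u(x-x_0-b)\qquad\text{for all }(x,y,p)\in E,\ b\in B. \tag{4}$$

We make three substitutions in (4).

(a) Take $(x_0,0,h(x_0))\in E$. Since $B=-B$, we get $t(h(x_0)+\varepsilon)>|u(b)|$ for all $b\in B$. As $h(x_0)\ge0$, it follows that $t>0$. Rescale $(u,\lambda,t)$ so that $t=1$. Then

$$|u(z)|<\varepsilon\,(h(x_0)+\varepsilon)\qquad\text{for all }z\in F. \tag{5}$$

(b) Take $(x_0,s,h(x_0))\in E$ with $s\in S$, and $b=0$. This shows that $\lambda$ is bounded below on the cone $S$. Hence $\lambda\in S^+$.

(c) Take $(x,g(x),h(x))\in E$ with $x\in\operatorname{dom}f$, and $b=0$. This gives $h(x)+(\lambda\circ g)(x)+\varepsilon>u(x-x_0)$. Hence

$$(x^*+u,\ r+u(x_0)+\varepsilon)\in Q. \tag{6}$$

A basic neighbourhood of $(x^*,r)$ consists of the pairs $(x^*+w,r+\rho)$ with $\max_{z\in F}|w(z)|<\delta$ and $|\rho|<\delta$, where $\delta>0$ and $F$ is a finite set containing $x_0$. By (5), the point (6) lies in this neighbourhood when $\varepsilon$ is small enough. Therefore $(x^*,r)\in\operatorname{cl}Q$. □

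**Theorem 3.1** (Stable Farkas Lemma, [8, Theorem 3.1]) *Suppose that $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, that $g:X\to Y$ is continuous and $S$-convex, and that $\operatorname{dom}f\cap g^{-1}(-S)\ne\emptyset$. The following are equivalent:*

(i) *The equivalence* (1) *holds for all $x^*\in X^*$ and $\alpha\in\mathbb R$.*

(ii) *The set $\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$ is weak\* closed.*

*Proof* With $r=-\alpha$, statement (i) says that $P=Q$. By (3), $Q=\bigcup_{\lambda\in S^+}\operatorname{epi}(f+\lambda\circ g)^*$, and by Lemma 2.2 this is the set in (ii).

[(ii) ⇒ (i)] If $Q$ is closed, then $Q=\operatorname{cl}Q=P$ by Lemma 3.1.

[(i) ⇒ (ii)] If $Q=P$, then $Q=\operatorname{cl}Q$ by the same lemma. □

In (6) both the slope and the constant term are perturbed. A well-known constraint with a duality gap shows that the change of slope cannot be avoided.

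*Example 3.1* On the Euclidean plane, let $f(x)=x_2$, $g(x)=\|x\|-x_1$ and $S=\mathbb R_+$. The feasible set is $\mathbb R_+\times\{0\}$, so $(0,0)\in P$. For fixed $x_2$, we have $g(x)\to0$ as $x_1\to+\infty$. So every $f+\lambda g$ is unbounded below, and $Q$ contains no pair $(0,r)$.

On the other hand, let $\delta>0$ and $\lambda=(1+\delta^2)/(2\delta)$. The vector $(\lambda-\delta,-1)$ has norm $\lambda$, and the Cauchy–Schwarz inequality gives $f(x)+\lambda g(x)\ge-\delta x_1$ for all $x$. Thus $((-\delta,0),0)\in Q$, and these points tend to the origin as $\delta\to0$. □

*Remark 3.1* For comparison, put $A=g^{-1}(-S)$, let $\delta_A$ be its indicator function, and let $K=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$. In the present setting, the argument of [4] needs four facts:

1. $\delta_A=\sup_{\lambda\in S^+}\lambda\circ g$, which comes from the bipolar theorem for $S$;
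2. $\operatorname{epi}\delta_A^*=\operatorname{cl}\operatorname{co}K$, from the formula for the conjugate of a supremum;
3. the convexity of $K$;
4. $\operatorname{epi}(f+\delta_A)^*=\operatorname{cl}(\operatorname{epi}f^*+\operatorname{epi}\delta_A^*)$.

It then still needs Lemma 2.2 to obtain (i) ⇒ (ii). The single separation (4) replaces all four facts. In particular, we never separate in the dual space, form a biconjugate, or use the convexity of $Q$. There is also no case of a vertical hyperplane to treat, because $D$ and $E$ both meet the line $\{(x_0,0)\}\times\mathbb R$.

## 4 Stable Lagrangian duality

As in [8], the duality theorem is a restatement of Theorem 3.1.

**Theorem 4.1** (Stable Duality, [8, Theorem 4.1]) *Under the assumptions of Theorem 3.1, the following are equivalent:*

(i) *For every $x^*\in X^*$,*
$$\inf_{x\in g^{-1}(-S)}\{f(x)-x^*(x)\}=\max_{\lambda\in S^+}\inf_{x\in X}\{f(x)+(\lambda\circ g)(x)-x^*(x)\}.$$

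(ii) *The set $\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$ is weak\* closed.*

*Proof* Fix $x^*$. Write $\mu$ for the left-hand side in (i) and $d(\lambda)$ for the inner infimum on the right. Then $d(\lambda)\le\mu<+\infty$ for all $\lambda\in S^+$. So (1) holds for all $\alpha$ if and only if each real $\alpha\le\mu$ admits some $\lambda\in S^+$ with $d(\lambda)\ge\alpha$.

If $\mu$ is finite, this condition is equivalent to $d(\lambda)=\mu$ for some $\lambda\in S^+$. If $\mu=-\infty$, the condition is vacuous and $d(\lambda)=\mu$ for every $\lambda\in S^+$. Hence (i) is equivalent to statement (i) of Theorem 3.1, and so to (ii). □
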